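\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{mtheorem}{Meta-Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{A Convergence Time for the Stochastic Heavy--Ball Diffusion That Does Not Grow with the Number of Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Li and Zhou bounded the time that the continuous-time stochastic heavy-ball method with stepsize $\eps$ needs to reach a local minimum by a multiple of $k\,\eps^{-1}\ln(\eps^{-1})$, where $k$ is the number of saddle points passed. We show that for all but countably many small values of the friction, $k$ can be replaced by $(d-1)/(1-\vartheta)$. Here $d$ is the dimension, and $\vartheta$ is explicit and tends to zero with the friction. The objective may have arbitrarily long non-transversal chains of saddle points. In the plane the result holds for every smooth coercive Morse function with finitely many critical points. In higher dimension we impose a condition on the Hessian eigenvalues at saddle points of index between $2$ and $d-1$. Examples show that $d-1$ is optimal and that the restriction $\vartheta<1$ is optimal within a factor of two.
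\end{abstract}

\begin{IEEEkeywords}
heavy-ball method, saddle point, non-convex optimization, noisy heteroclinic chain, conformally symplectic flow.
\end{IEEEkeywords}

\section{Introduction}

We consider the problem $\min_{x\in\R^d}f(x)$ for a smooth non-convex function $f$. Polyak's heavy-ball method \cite{Polyak} with stepsize $\eps$ and friction $\alpha>0$ is the iteration
\[
v_i=(1-\alpha\eps)v_{i-1}-\eps\nabla f(x_{i-1}),\qquad x_i=x_{i-1}+\eps v_i .
\]
When the updates are noisy, it is modelled by the diffusion
\begin{equation}\label{SHB}
dx=\eps v\,dt+\eps\sigma_1(x,v)\,dW^1_t,\qquad
dv=-\eps(\alpha v+\nabla f(x))\,dt+\eps\sigma_2(x,v)\,dW^2_t ,
\end{equation}
with independent Brownian motions $W^1,W^2$. Suppose that at each saddle point the least Hessian eigenvalue is at most $-\gamma_1$, and all Hessian eigenvalues have modulus at least $\gamma_3>0$. Put
\[
\mu(\gamma)=\tfrac12\bigl(\sqrt{\alpha^2+4\gamma}-\alpha\bigr).
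\]
The main theorem of Hu, Li and Zhou \cite{HLZ} concerns the time $T_x$ at which \eqref{SHB} comes close to a local minimum after passing $k$ saddle points. Conditionally on this convergence, it states that
\begin{equation}\label{old}
\limsup_{\eps\to0}\frac{\EE T_x}{\eps^{-1}\ln(\eps^{-1})}\le\frac{k}{4\gamma_1}\bigl(\sqrt{\alpha^2+4\gamma_1}+\alpha\bigr)=\frac{k}{2\mu(\gamma_1)} .
\end{equation}
Each saddle point is charged a full escape time, and $k$ can be arbitrarily large even in the plane. The bound is smallest when the friction is small. We show that in this regime only about $d-1$ saddle points have to be paid for. Informally, our result is the following.

\begin{mtheorem}
Let $f$ satisfy Assumption~\ref{A} below, which is void if $d\le2$ or if all saddle points have index one. Fix an initial state that is not an equilibrium. For all but countably many $\alpha$ such that
\begin{equation}\label{theta}
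\vartheta:=\frac{(d-1)\alpha}{\mu(\gamma_3)}<1,\qquad\text{that is,}\qquad d(d-1)\alpha^2<\gamma_3,
\end{equation}
the factor $k$ in \eqref{old} can be replaced by $\min\{k,(d-1)/(1-\vartheta)\}$. The number $d-1$ cannot be lowered, and for $\vartheta\ge2$ no bound independent of $k$ holds.
\end{mtheorem}

The precise statements are Theorems~\ref{main} and~\ref{lower}. We assume nothing about the orbits that connect saddle points. We also drop two hypotheses of \cite{HLZ}, namely smooth linearizability and the presence of noise in the position variable.

The exit time from one hyperbolic point was found by Kifer \cite{Kifer}. It is summed over a chain in \cite{YHL} for gradient flows and in \cite{HLZ} for \eqref{SHB}. The effect of momentum on the escape from a saddle point is studied in \cite{LCZZ,WLA,DGB}. The work closest to ours in method is Bakhtin's \cite{Bakhtin}. He showed that the time spent at one saddle point depends on the displacement inherited from the previous one, and he computed these times for real simple eigenvalues under nondegeneracy conditions on the transition maps. We use his scheme of following scaling exponents through linearizing charts. Here, however, the eigenvalues are complex and the transition maps may be degenerate. We do not compute the individual times, but bound their sum with the symplectic form. We know of no earlier bound for \eqref{SHB} that is independent of the length of the chain.

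Several tools are borrowed. Lemma~\ref{friction} is a Melnikov computation with the exponential weight used for pushed travelling fronts, whose profiles solve the heavy-ball equation (see \cite{OBR}). Its proof also uses the parameterization method of \cite{CFL}. Lemma~\ref{indep} starts with the shortest-relation argument of differential algebra \cite{Kolchin,Rosenlicht}. The pairing of exponents under viscous damping is classical \cite{Dressler}. Our examples adapt the staircase of \cite{Du}.

Section~\ref{S2} fixes the setting, and Section~\ref{S3} explains the mechanism in the plane. Section~\ref{S4} describes the Hamiltonian structure. Section~\ref{S5} treats one saddle point, then a chain, and ends with the main theorem. Section~\ref{S6} gives lower bounds, and Section~\ref{S7} lists what remains open. The longer proofs are in the appendices.

\section{The randomly perturbed damped oscillator}\label{S2}

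The process $Y_t=(x(t/\eps),v(t/\eps))$ solves
\[
dY_t=b(Y_t)\,dt+\sqrt\eps\,\Sigma(Y_t)\,dW_t,\qquad b(x,v)=(v,-\alpha v-\nabla f(x)),\qquad \Sigma=\operatorname{diag}(\sigma_1,\sigma_2).
\]
Throughout, $f$ is a $C^\infty$ Morse function with finitely many critical points, and $f(x)\to\infty$ as $|x|\to\infty$. A \emph{saddle point} is any critical point that is not a local minimum, and its \emph{index} is the number of negative Hessian eigenvalues. We identify a critical point $x$ with the equilibrium $(x,0)$. The matrices $\sigma_1,\sigma_2$ are locally Lipschitz, and $\sigma_2$ is invertible at the saddle points. The case $\sigma_1=0$ is allowed.

The energy $H=\frac12|v|^2+f(x)$ satisfies $\dot H=-\alpha|v|^2$ along the flow $\varphi^t$ of $b$. By LaSalle's principle, every orbit converges to an equilibrium.

Fix an initial state $y_0$ that is not an equilibrium, and a number $e>0$. Let $T$ be the first time at which $Y$ is within distance $e$ of a local minimum. Let $\zeta$ be the exit time from the bounded set $\mathcal D=\{H<H(y_0)+1\}$. We only study $Y$ up to time $\zeta$, so we may modify its coefficients far from $\mathcal D$ to make them bounded and Lipschitz. Let $k$ be the largest length of a chain of saddle points $O_1,\dots,O_k$ such that $\varphi^ty_0\to O_1$ and some orbit connects each $O_j$ to $O_{j+1}$.

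We write $L=\ln(\eps^{-1})$. The notation $O_P(a_\eps)$ stands for $a_\eps$ times a tight family of random variables.

\section{Heuristic derivation for a planar staircase}\label{S3}

This section is only motivation and is not used in the proofs. Picture straight valleys in the plane, each ending at a saddle point from which the next valley leaves at a right angle. Let all escape rates equal $\mu$.

At the first saddle point the unstable displacement is of order $\sqrt\eps$, so the escape takes time $S_1\approx L/(2\mu)$. If the friction is small, the ball meanwhile oscillates along the valley it came from. The amplitude decays only at rate $\alpha/2$, so the ball leaves with a transverse oscillation of size $e^{-\alpha S_1/2}\gg\sqrt\eps$. At the next saddle point this transverse direction is the unstable one. Hence $S_2\approx\frac{\alpha}{2\mu}S_1$, and the escape times form a convergent geometric series.

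Three things could spoil this picture for a general $f$. First, the ball could arrive without oscillating. This happens for only countably many $\alpha$ (Lemma~\ref{friction}). Second, oscillations left by different saddle points could cancel. Lemma~\ref{indep} excludes this. Third, the oscillations could miss the next unstable direction. They then occupy new symplectic planes in $\R^{2d}$, where there is room for only $d$ of them. Proposition~\ref{budget} makes this count precise.

\section{Hamiltonian formulation}\label{S4}

Let $\omega((x,v),(x',v'))=x\cdot v'-v\cdot x'$. Differentiating in $t$ gives
\begin{equation}\label{conf}
(\varphi^t)^*\omega=e^{-\alpha t}\omega .
\end{equation}
Let $A$ be the Jacobi matrix of $b$ at a saddle point. For each Hessian eigenvalue $\lambda$ put
\[
\nu_\lambda=\sqrt{\alpha^2/4-\lambda},\qquad \mu_\lambda^\pm=-\alpha/2\pm\nu_\lambda,\qquad
E_\lambda^\pm=\{(\eta,\mu_\lambda^\pm\eta):\eta\in\mathbb C^d,\ \nabla^2f\,\eta=\lambda\eta\}.
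\]
If no $\nu_\lambda$ vanishes, the $E_\lambda^\pm$ are the eigenspaces of $A$. The form $\omega$ pairs $E_\lambda^+$ nondegenerately with $E_\lambda^-$ and vanishes on all other pairs. The unstable subspace is the sum of the $E_\lambda^+$ with $\lambda<0$. Splitting a real vector $q=(x,v)$ along the Hessian eigenspaces gives
\begin{equation}\label{Q}
\omega(Aq,q)=\sum_\lambda\Bigl(|v_\lambda+\tfrac\alpha2x_\lambda|^2+(\lambda-\tfrac{\alpha^2}4)|x_\lambda|^2\Bigr).
\end{equation}
If $q$ is in the stable subspace, the terms with $\lambda<0$ vanish.

Let $K_0$ be the countable field generated over $\mathbb Q$ by the Hessian eigenvalues at all saddle points. Let $K$ be generated over $K_0(\alpha)$ by all the $\nu_\lambda$.

\begin{lemma}\label{chart}
Let $\alpha$ be transcendental over $K_0$.
\begin{enumerate}
\item[(a)] Every choice of signs $\nu_\lambda\mapsto\pm\nu_\lambda$ defines an automorphism of $K$ over $K_0(\alpha)$. In particular, $\alpha$ and the distinct $\nu_\lambda$ are linearly independent over $\mathbb Q$.
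\item[(b)] Near each saddle point there is a $C^\infty$ chart in which $b(y)=Ay$, and whose derivative at that point is a multiple of the identity.
\item[(c)] At points of the stable and unstable subspaces, the expression of $\omega$ in this chart agrees to infinite order with a fixed nonzero multiple of the standard form $\omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) As polynomials in $\alpha$, the $\alpha^2/4-\lambda$ are squarefree and pairwise coprime. No product of distinct ones is a square in $K_0(\alpha)$, so their square roots are independent by Kummer theory.

(b) Sternberg's theorem \cite{Sternberg} says that a $C^\infty$ vector field is $C^\infty$ conjugate to its linear part near a hyperbolic zero, provided that no eigenvalue is a sum of $m\ge2$ eigenvalues. In such a sum the coefficient of $\alpha$ is $-m/2\ne-1/2$, so (a) verifies the hypothesis.

(c) By \eqref{conf}, a Taylor term of $\omega$ of degree $m$ can occur only if $-\alpha$ is a sum of $m+2$ eigenvalues. This forces $m=0$. So $\omega$ minus its value at the origin is flat at the origin, and it also satisfies \eqref{conf}. At an unstable point $p$, its jet of a given order is at most $Ce^{Ct}$ times its jet at $e^{-tA}p$. The latter decays faster than any exponential, so the jet at $p$ vanishes. For stable points, reverse time.
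\end{IEEEproof}

In each chart we fix a \emph{box} $\{\max_l|u_l|\le1,\ |y_s|\le1\}$. Here the $u_l$ are coordinates in an eigenbasis of the unstable subspace, and the norm of the stable part $y_s$ is one that $e^{tA}$ contracts. We scale the charts so that the boxes are small and disjoint, and $H<H(O)+1$ on the box of $O$. For a simple eigenvalue $\lambda<0$, let $e_\lambda\in E_\lambda^+$ be the basis vector.

\begin{lemma}\label{friction}
For all but countably many $\alpha$, the hypothesis of Lemma~\ref{chart} holds, together with the following property. Suppose that the orbit of $y_0$, or of one of the points $\pm e_\lambda$, converges to a saddle point. Then in the chart at that saddle point the orbit has a nonzero component in $\bigoplus_{\lambda>0}(E_\lambda^+\oplus E_\lambda^-)$. In particular, the limit is not a local maximum.
\end{lemma}

The proof is in Appendix~\ref{AppF}. We call these values of $\alpha$ \emph{admissible}, and from now on $\alpha$ is admissible.

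\section{Proof of the bound in the general case}\label{S5}

\subsection{A condition on the Hessian eigenvalues}

\begin{assumption}\label{A}
At a saddle point whose index lies between $2$ and $d-1$, the negative Hessian eigenvalues are simple. None of them is a Hessian eigenvalue at a saddle point with a different value of $f$.
\end{assumption}

Positive eigenvalues are unrestricted, and saddle points of index one may share their eigenvalues.

\subsection{Exit from one saddle point}

\begin{lemma}\label{exit}
Restart $Y$ at a stopping time, and suppose that in a chart $Y_0\to q$ in probability, where $q$ is stable and $|q|<1$. Let $S$ be the exit time from the box. With probability tending to one,
\begin{equation}\label{voc}
Y_S=e^{SA}(Y_0+\sqrt\eps N^\eps)+\sqrt\eps R^\eps ,
\end{equation}
where $N^\eps$ is unstable and $R^\eps$ is stable. Moreover:
\begin{enumerate}
\item[(a)] $N^\eps-N\to0$ in probability, where $N$ is independent of the past and has a fixed nondegenerate Gaussian law on the unstable subspace.
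\item[(b)] The stable part of $Y_S$ tends to $0$ in probability, and $S\le L/(2\mu(\gamma_1))+O_P(1)$.
\item[(c)] If $S=\tau L+O_P(1)$ for a constant $\tau$, then $R^\eps=O_P(1)$.
\end{enumerate}
The same holds on any event determined by the past.
\end{lemma}

\begin{lemma}\label{UI}
We have $\PP(T<\zeta)\to1$, and $(T\wedge\zeta)/L$ is uniformly integrable for small $\eps$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{AppE}.

\subsection{A chain of saddle points}\label{chain}

In this subsection Assumption~\ref{A} holds, and $\alpha^2<4\lambda$ for every positive Hessian eigenvalue $\lambda$ at a saddle point. Thus $\nu_\lambda$ is imaginary for $\lambda>0$.

We describe the state of the process by Laurent polynomials with complex coefficients, in variables that carry real weights. A variable of weight $w$ will stand for a random quantity of size $\eps^w$. Let $\val Q$ be the least weight of a monomial of $Q$, and let $\operatorname{in}Q$ be the sum of the terms of that weight. For vectors and matrices, $\val$ is the minimum over the entries.

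If $\varphi^ty_0$ converges to a local minimum, there is nothing to construct. Otherwise let $O_1$ be its limit, let $q_1$ be a point of this orbit with $|q_1|<1$ in the stable subspace, and put $G_1=q_1$. Suppose that $O_j$, $q_j$ and a polynomial vector $G_j$ with $\val(G_j-q_j)>0$ are given. By Lemma~\ref{friction}, $O_j$ is not a maximum, so its negative eigenvalues are simple. By the same lemma and \eqref{Q},
\begin{equation}\label{land}
\omega(A_jq_j,q_j)>0 ,
\end{equation}
where $A_j$ is the Jacobi matrix at $O_j$. We continue in three steps.

\emph{Entrance.} For each eigenvalue $\lambda<0$ at $O_j$, introduce a variable $\xi_{j,\lambda}$ of weight $1/2$. Put
\[
y_j^-=G_j+\sum_{\lambda<0}\xi_{j,\lambda}e_\lambda .
\]
The unstable coordinates $u_{j,\lambda}$ of $y_j^-$ satisfy $0<\val u_{j,\lambda}\le1/2$. Define
\begin{equation}\label{tau}
\tau_j=\min_{\lambda<0}\frac{\val u_{j,\lambda}}{\mu_\lambda^+}\in\Bigl(0,\frac1{2\mu(\gamma_1)}\Bigr].
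\end{equation}
The minimum is attained at a single eigenvalue $\lambda_j$. Indeed, the weights introduced so far lie in the field generated over $K_0(\alpha)$ by the $\nu_\lambda$ with $\lambda<0$ at $O_1,\dots,O_{j-1}$. A tie would put a ratio $\mu_\lambda^+/\mu_{\lambda'}^+$ in this field. By Assumption~\ref{A}, changing the sign of $\nu_\lambda$ fixes the field and changes the ratio, which is a contradiction.

Choose a sign, and with that sign put $U_j=\pm u_{j,\lambda_j}$ and $p_j=\pm e_{\lambda_j}$. Write $\mu_j=\mu_{\lambda_j}^+$.

\emph{Passage.} Introduce a variable $r_j$ of weight $\alpha\tau_j/2$. For each distinct eigenvalue $\lambda\ne\lambda_j$ at $O_j$, introduce a variable $z_{j,\lambda}$ of weight $-\tau_j\operatorname{Re}\nu_\lambda$. Let $g_j$ be the linear map that multiplies
\begin{equation}\label{g}
E_{\lambda_j}^+\text{ by }U_j^{-1},\qquad E_{\lambda_j}^-\text{ by }r_j^2U_j,\qquad E_\lambda^\pm\text{ by }r_jz_{j,\lambda}^{\pm1}\quad(\lambda\ne\lambda_j).
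\end{equation}
This is $e^{SA_j}$ when $U_j=e^{-\mu_jS}$, $r_j=e^{-\alpha S/2}$ and $z_{j,\lambda}=e^{\nu_\lambda S}$. Put $y_j^+=g_jy_j^-$. It is a Laurent polynomial vector with $\val(y_j^+-p_j)>0$, and every monomial of $y_j^+-p_j$ has positive degree in $r_j$.

\emph{Transit.} If the orbit of $p_j$ converges to a local minimum, stop. Otherwise let $O_{j+1}$ be its limit, so that $H(O_{j+1})<H(O_j)$. Let $F_j$ be the flow over a fixed long time, written in the two charts, so that $q_{j+1}=F_j(p_j)$ is stable and $|q_{j+1}|<1$. Let $G_{j+1}$ be the Taylor polynomial of $F_j$ at $p_j$, evaluated at $y_j^+$. We take its degree to be at least $1/(2\val(y_j^+-p_j))$.

The construction stops after $n\le k$ saddle points. We call a complete choice of signs an \emph{itinerary}, and there are finitely many. The variables with first index $j$ form \emph{block} $j$. Let \emph{conjugation} be the antilinear involution that inverts the $z_{j,\lambda}$ with $\lambda>0$ and fixes the other variables. Since the $F_j$ are real, the real coordinates of $G_j$ and $y_j^\pm$ are self-conjugate. So is $P_j:=\operatorname{in}U_j$.

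We must show that the terms of least weight do not cancel when the variables are evaluated. Fix constants $c_{j,\lambda}$ of modulus one, equal to $1$ for $\lambda<0$. We define open sets $\Omega_j$, with nonzero real coordinates $\hat\xi_{h,\lambda}$ for $h\le j$, and analytic functions $t_j,\hat r_j,\hat z_{j,\lambda}$ on them. A hat on a polynomial means substitution of the hatted variables. Starting from a point $\Omega_0$, let $\Omega_j$ be the subset of $\Omega_{j-1}\times\{(\hat\xi_{j,\lambda})_\lambda\}$ on which $\hat P_j>0$, and put
\begin{equation}\label{hat}
t_j=-\mu_j^{-1}\ln\hat P_j,\qquad \hat r_j=e^{-\alpha t_j/2},\qquad \hat z_{j,\lambda}=c_{j,\lambda}e^{\nu_\lambda t_j}.
\end{equation}

\begin{lemma}\label{indep}
If $Q$ is a nonzero Laurent polynomial in blocks $1,\dots,j$, then $\hat Q\neq0$ almost everywhere on $\Omega_j$.
\end{lemma}

\begin{proposition}\label{rep}
Every sequence $\eps\to0$ has a subsequence along which there are disjoint events, one for each itinerary and of total probability tending to one, with the following property. On the event of an itinerary, $Y$ spends time $\tau_jL+O_P(1)$ in the box of $O_j$ for each $j$. Between these visits it follows the connecting orbits for a bounded time, and it ends within distance $e$ of a local minimum.
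\end{proposition}

\begin{proposition}\label{budget}
If $\vartheta<1$, every itinerary satisfies
\[
\sum_{j=1}^n\tau_j\le\frac{d-1}{1-\vartheta}\cdot\frac1{2\mu(\gamma_1)} .
\]
\end{proposition}

These three statements are proved in Appendices~\ref{AppI}, \ref{AppR} and~\ref{AppB}.

\subsection{Main theorem}

We return to the time scale of \eqref{SHB} and put $T_x=T/\eps$ and $\zeta_x=\zeta/\eps$.

\begin{theorem}\label{main}
In the setting of Section~\ref{S2}, let $f$ satisfy Assumption~\ref{A}. There is a countable set, depending only on $f$ and $y_0$, such that the following holds for every $\alpha>0$ outside it with $d(d-1)\alpha^2<\gamma_3$, and for every $e>0$.
\begin{enumerate}
\item[(i)] $\PP(T_x<\zeta_x)\to1$ as $\eps\to0$.
\item[(ii)] With $\vartheta$ as in \eqref{theta},
\begin{equation}\label{new}
\limsup_{\eps\to0}\frac{\EE[T_x\wedge\zeta_x]}{\eps^{-1}\ln(\eps^{-1})}\le\min\Bigl\{k,\frac{d-1}{1-\vartheta}\Bigr\}\,\frac{\sqrt{\alpha^2+4\gamma_1}+\alpha}{4\gamma_1}.
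\end{equation}
The same bound holds for the expectation of $T_x$ conditioned on any events contained in $\{T_x<\zeta_x\}$ whose probabilities stay away from zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\alpha$ be admissible. Part (i) is in Lemma~\ref{UI}. If $d\ge2$, then $\alpha<\mu(\gamma_3)<\sqrt{\gamma_3}$. If $d=1$, saddle points have no positive eigenvalue. In both cases Section~\ref{chain} applies.

Let $C_*$ be the right side of \eqref{new}. By \eqref{tau} and Proposition~\ref{budget}, every itinerary has $\sum_j\tau_j\le C_*$. Proposition~\ref{rep} then shows that $(T/L-C_*)_+\to0$ in probability. By uniform integrability, $\EE((T\wedge\zeta)/L-C_*)_+\to0$. This gives both assertions of (ii).
\end{IEEEproof}

\begin{remark}
In the plane Assumption~\ref{A} is void. If $\alpha^2<\gamma_3/2$ is admissible, a chain of any length costs at most $1/(1-\vartheta)$ times what \eqref{old} charges for one saddle point.
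\end{remark}

\begin{remark}
Suppose instead that $y_0$ is a saddle point at rest, and that the conditions of Assumption~\ref{A} hold there too if it is a maximum. Then \eqref{new} holds with $d/(1-\vartheta)$ in place of $(d-1)/(1-\vartheta)$. Take $q_1=0$, and use $\Delta_1\le d\delta$ at the end of Appendix~\ref{AppB}.
\end{remark}

\section{Lower bounds}\label{S6}

\begin{theorem}\label{lower}
Let $d\ge2$, $n\ge1$ and $\gamma,\bar\alpha>0$. There are $f$ and $y_0$ as in Section~\ref{S2}, satisfying Assumption~\ref{A} with $\gamma_1=\gamma_3=\gamma$, such that for all admissible $\alpha\le\bar\alpha$ and all small $e$,
\[
\liminf_{\eps\to0}\frac{\EE[T_x\wedge\zeta_x]}{\eps^{-1}\ln(\eps^{-1})}\ge\frac1{2\mu(\gamma)}\times
\begin{cases}\min\{n,d-1\}&\text{always},\\ n&\text{if }\vartheta\ge2.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
Number the coordinate vectors $\mathbf e_i$ modulo $d$. We build a binary tree whose root is the origin, at depth $0$. A node $a$ of depth $j\le n$ has the children $a\pm10^{-j}\mathbf e_j$ and carries the segment $\{a+s\mathbf e_j:|s|\le2\cdot10^{-j}\}$. Two segments meet only if they belong to a node and its child, and then they meet at the child.

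Fix $\Lambda>\max\{\gamma,\bar\alpha^2/4\}$. Near a node of depth $j$, let $f$ be the quadratic with critical value $-j$ and diagonal Hessian. All diagonal entries equal $\Lambda$, except that the $j$th equals $-\gamma$ when $j\le n$. Near the segment of $a$, let
\[
f(x)=V(s)+\tfrac12\sum_{i\ne j}\kappa_i(s)(x_i-a_i)^2,\qquad s=x_j-a_j .
\]
Here $V$ and the $\kappa_i$ are smooth and match the quadratics near the three nodes on the segment. The function $V$ is a double well, with no critical point other than these nodes and with $V>-j$ at the ends.

Extend $f$ to a Morse function equal to $|x|^2$ far away, leaving it unchanged near the tree. At each additional critical point, compose $f$ with a diffeomorphism supported nearby. In this way all the additional Hessian eigenvalues can be made distinct and larger than $\Lambda$ in modulus. Then Assumption~\ref{A} holds and Section~\ref{chain} applies.

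Take $y_0=(\mathbf e_0/2,0)$. Its orbit stays on the root segment and converges to $\mathbf e_0$, because the energy decreases. Likewise, the two orbits leaving a node converge to its children. So every itinerary visits one node at each depth $1,\dots,n$ and ends at a leaf. We use linear charts at the nodes.

Call $(x_i-a_i,v_i)$ the $i$th pair of coordinates at the node $a$. The transit along $\mathbf e_j$ commutes with the reflection of the $i$th pair for $i\ne j$, so it does not lower the valuation of that pair. The passage at depth $j$ raises this valuation by $\alpha\tau_j/2$.

For $1\le j\le d-1$, the $j$th pair of $G_j$ is therefore zero, and $\tau_j=1/(2\mu(\gamma))$. For $j\ge d$, that pair has valuation at least $\frac\alpha2(\tau_{j-d+1}+\dots+\tau_{j-1})$. If $\vartheta\ge2$, then by induction this is at least $\vartheta/4\ge1/2$, so again $\tau_j=1/(2\mu(\gamma))$. For small $e$, the boxes and the connecting orbits before the last exit stay farther than $e$ from all minima. Proposition~\ref{rep} and Lemma~\ref{UI} finish the proof.
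\end{IEEEproof}

\section{Conclusion and further discussions}\label{S7}

At small friction the heavy ball carries the oscillation acquired at one saddle point on to the next ones. As a result, its convergence time is governed by the dimension and not by the length of the chain. As $\alpha\to0$, the constant in \eqref{old} tends to $k/(2\sqrt{\gamma_1})$. Ours is at most $(d-1+o(1))/(2\sqrt{\gamma_1})$, and Theorem~\ref{lower} shows that this is the best possible.

We have not settled the range $1\le\vartheta<2$, and we do not know whether Assumption~\ref{A} can be removed when $d\ge3$. As in \cite{HLZ}, the result concerns the diffusion \eqref{SHB} with $f$ and $\alpha$ fixed as $\eps\to0$. It makes no claim about the discrete iteration.

\appendices

\section{Proof of Lemma~\ref{friction}}\label{AppF}

Only countably many $\alpha$ are algebraic over $K_0$, and we discard them. We consider one of finitely many families of orbits $y_\alpha=(x_\alpha,\dot x_\alpha)$, and write $b_\alpha$ for $b$. The family is either the orbit of $y_0$, for $t\ge0$, or an orbit $y_\alpha(t)=\Psi_\alpha(e^{\mu t})$, for $t\in\R$, with $\mu=\mu_\lambda^+(\alpha)$. In the second case $\Psi_\alpha$ is the smooth curve that forms a half-axis of the chart at a saddle point $O$. We normalize it by $\Psi_\alpha(0)=O$ and $\Psi_\alpha'(0)=(\eta,\mu\eta)$, with a fixed Hessian eigenvector $\eta$.

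Fix a saddle point $O'$, and let $\mathcal A$ be the set of $\alpha$ with $y_\alpha(t)\to O'$. If the conclusion of the lemma fails at $\alpha\in\mathcal A$, the orbit ends in $\bigoplus_{\lambda<0}E_\lambda^-$. Hence
\begin{equation}\label{steep}
y_\alpha(t)-O'=O(e^{-ct})\quad\text{as }t\to\infty,\quad\text{for some }c>\alpha .
\end{equation}
We show that such an $\alpha$ is isolated in $\mathcal A$. This suffices, because a set of reals has only countably many isolated points. Suppose that $\beta\to\alpha$ within $\mathcal A\setminus\{\alpha\}$.

\emph{Step 1: for each $t_0$, $\sup_{t\le t_0}|y_\beta-y_\alpha|=O(|\beta-\alpha|)$.} For the orbit of $y_0$ this is Gronwall's inequality. In the other case, $\Psi_\beta$ solves $\mu\sigma\Psi'(\sigma)=b_\beta(\Psi(\sigma))$. Its Taylor coefficient of order $m\ge2$ is found from the earlier ones by inverting $m\mu-A$, which is invertible at $\alpha$ by nonresonance. So its Taylor polynomial $\Pi_\beta$ of any fixed degree $N$ depends smoothly on $\beta$ near $\alpha$.

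Write $\Psi_\beta=\Pi_\beta+\sigma^NE_\beta$. Then $\sigma E_\beta'+NE_\beta=\Phi(\beta,\sigma,E_\beta)$, where
\[
\Phi(\beta,\sigma,E)=\sigma^{-N}\bigl(\mu^{-1}b_\beta(\Pi_\beta+\sigma^NE)-\sigma\Pi_\beta'\bigr)
\]
is smooth up to $\sigma=0$. Thus
\[
E_\beta(\sigma)=\int_0^1s^{N-1}\Phi(\beta,s\sigma,E_\beta(s\sigma))\,ds .
\]
All the curves lie in the compact set $\{H\le H(O)\}$. So for $\sigma\le1$ and $\beta$ close to $\alpha$,
\[
|\Phi(\beta,\sigma,E_\beta)-\Phi(\alpha,\sigma,E_\alpha)|\le C_0|E_\beta-E_\alpha|+O(|\beta-\alpha|).
\]
Here $C_0$ is a Lipschitz constant of $b_\beta/\mu$ on a fixed ball, and does not depend on $N$. Taking $N\ge2C_0$ gives $\sup_{[0,1]}|\Psi_\beta-\Psi_\alpha|=O(|\beta-\alpha|)$. Since $|t|e^{\mu t}$ is bounded for $t\le0$, the claim follows for $t_0=0$. Gronwall's inequality extends it to every $t_0$.

\emph{Step 2: the same bound holds for all $t$.} Take $t_0$ large and then $\beta$ close to $\alpha$. Then
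\[
\beta\int_{t_0}^\infty|\dot x_\beta|^2dt=H(y_\beta(t_0))-H(O')
\]
is as small as we wish. The first two derivatives of $\dot x_\beta$ are uniformly bounded. Hence $\dot x_\beta$ and $\ddot x_\beta$, and with them $\nabla f(x_\beta)$, are uniformly small on $[t_0,\infty)$. Critical points are isolated, so $y_\beta$ stays in a small neighborhood of $O'$.

On $[t_0,\infty)$ the bounded function $y_\beta-y_\alpha$ therefore solves a linear equation. Its matrix is uniformly close to the hyperbolic matrix $Db_\alpha(O')$, and its forcing is $O(|\beta-\alpha|)$. Variation of constants gives
\[
\sup_{t\ge t_0}|y_\beta-y_\alpha|\le C|y_\beta(t_0)-y_\alpha(t_0)|+\tfrac12\sup_{t\ge t_0}|y_\beta-y_\alpha|+O(|\beta-\alpha|),
\]
which proves the claim.

\emph{Step 3.} By Step 2, $w=x_\beta-x_\alpha$ satisfies, uniformly in $t$,
\[
\ddot w+\alpha\dot w+\nabla^2f(x_\alpha)w=-(\beta-\alpha)\dot x_\alpha+O(|\beta-\alpha|^2).
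\]
The function $\psi=e^{\alpha t}\dot x_\alpha$ solves the adjoint equation $\ddot\psi-\alpha\dot\psi+\nabla^2f(x_\alpha)\psi=0$. By \eqref{steep}, $\psi$ and $\dot\psi$ decay exponentially at $+\infty$. At the other end, either they decay exponentially or $w(0)=\dot w(0)=0$. Multiplying by $\psi$ and integrating by parts gives
\[
(\beta-\alpha)\int e^{\alpha t}|\dot x_\alpha|^2dt=O(|\beta-\alpha|^2).
\]
The integral is positive, so this is impossible as $\beta\to\alpha$. \hfill\IEEEQED

\section{Proofs of Lemmas~\ref{exit} and~\ref{UI}}\label{AppE}

\begin{IEEEproof}[Proof of Lemma~\ref{exit}]
In the chart, It\^o's formula gives $dY=AY\,dt+\sqrt\eps\,dM$, where $dM=\tilde\Sigma(Y)\,dW+\sqrt\eps\,c(Y)\,dt$ and $\tilde\Sigma,c$ are continuous on the box. Let $\Pi_u,\Pi_s$ be the unstable and stable projections, and let $S'=S\wedge L^2$. Put
\[
N^\eps=\int_0^{S'}e^{-sA}\Pi_u\,dM_s,\qquad R_t=\int_0^{t\wedge S}e^{(t-s)A}\Pi_s\,dM_s,\qquad R^\eps=R_{S'} .
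\]
Variation of constants gives \eqref{voc} with $S'$ in place of $S$. By It\^o's isometry and Doob's inequality, $\EE\sup_{m\le t\le m+1}|R_t|^2$ is bounded uniformly in $m$ and $\eps$. So $R$ is tight on deterministic windows of bounded length, and $\sup_{t\le L^2}|R_t|=O_P(L)$.

On bounded time intervals $Y_t\to e^{tA}q$ uniformly in probability. Hence $S\to\infty$, and $N^\eps$ differs by $o_P(1)$ from
\[
N=\int_0^\infty e^{-sA}\Pi_u\tilde\Sigma(e^{sA}q)\,dW_s .
\]
For a Hessian eigenvector $\eta$ with eigenvalue $\lambda<0$, we have $\Pi_u(0,\eta)=(\eta,\mu_\lambda^+\eta)/(2\nu_\lambda)$. Since $\sigma_2$ is invertible at the saddle point, $\Pi_u\tilde\Sigma(0)$ is onto. So $N$ is nondegenerate, which proves (a).

With probability tending to one, the stable part of $Y$ has norm less than one up to time $S'$. It also tends to zero at time $S'$. Let $u$ be an unstable coordinate with rate $\mu\ge\mu(\gamma_1)$. By (a), $|u(\eps^{-1/2}Y_0+N^\eps)|$ is bounded away from zero in probability. The inequality $|u(Y_{S'})|\le1$ then yields $S'\le L/(2\mu)+O_P(1)$. Thus $S'=S$ with probability tending to one, and (b) and (c) follow.
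\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{UI}]
Let $\mathcal K\subset\overline{\mathcal D}$ be compact, and let $m$ be the number of saddle values not exceeding $\max_{\mathcal K}H$. We claim that, with probability tending to one uniformly over starting points in $\mathcal K$,
\[
T\le(1+m/\mu(\gamma_1))L\qquad\text{and}\qquad H(Y_t)<\max_{\mathcal K}H+1\ \text{ for }t\le T .
\]
We use induction on $m$. By compactness it suffices to treat starting points that converge to some $y\in\mathcal K$. If the orbit of $y$ tends to a minimum, the claim follows from convergence on bounded time intervals.

Otherwise the orbit tends to a saddle point $O$, and Lemma~\ref{exit} applies after a fixed time. The exit point is close to the intersection of the unstable subspace with the boundary of the box. This set has a compact neighborhood on which $H<H(O)$, and the induction hypothesis applies to that neighborhood. The claim follows.

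With $\mathcal K=\{y_0\}$ we get $\PP(T<\zeta)\to1$. With $\mathcal K=\overline{\mathcal D}$, the Markov property gives $\PP(T\wedge\zeta>lCL)\le2^{-l}$ for some $C$, all $l\geq 1$ and all small $\eps$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{indep}}\label{AppI}

By analyticity, it suffices to show that $\hat Q$ vanishes on no nonempty open set. We use induction on $j$. Let $\mathbb F$ be the field of rational functions in blocks $1,\dots,j-1$ and in the $\xi_{j,\lambda}$. The $\hat\xi_{j,\lambda}$ are new coordinates. So by the induction hypothesis, $\mathbb F$ embeds in the meromorphic functions on any nonempty connected open subset of $\Omega_j$. We drop the hats.

Let $i\le j$ be the last index for which $P_i$ contains $\xi:=\xi_{i,\lambda_i}$. It exists because $P_1=\pm\xi_{1,\lambda_1}$. Let $\partial$ be the vector field $\xi\,\partial/\partial\xi$ on $\Omega_j$. We have $\partial t_h=0$ for $h<i$, and
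\begin{equation}\label{dt}
\partial t_h=-\frac{\partial P_h}{\mu_hP_h}.
\end{equation}
Applying this successively in $h$ shows that $\partial t_h\in\mathbb F$ for $h\le j$, and that $\partial$ preserves $\mathbb F$.

Let $\Gamma_h$ be the additive group generated by $\alpha/2$ and the $\nu_\lambda$ at $O_h$ with $\lambda\ne\lambda_h$. A monomial $r_h^l\prod_\lambda z_{h,\lambda}^{m_\lambda}$ is a constant times $e^{\kappa t_h}$, with \emph{exponent}
\[
\kappa=-l\alpha/2+\sum_\lambda m_\lambda\nu_\lambda\in\Gamma_h .
\]
Distinct monomials have distinct exponents, by Lemma~\ref{chart}(a).

If the lemma fails, there is a nontrivial linear relation over $\mathbb F$ among the $e^{\kappa t_j}$, $\kappa\in\Gamma_j$, on some open set. Take one with the fewest terms, and divide it by one of them. Applying $\partial$ gives a shorter relation, so all coefficients of the new relation vanish. Thus there are $Q\in\mathbb F\setminus\{0\}$ and $\kappa\in\Gamma_j\setminus\{0\}$ with
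\begin{equation}\label{rel}
\kappa\,\partial t_j=-\partial Q/Q .
\end{equation}
We refute this by comparing degrees in $\alpha$.

\emph{Choice of a degree and of a monomial order.} By Lemma~\ref{chart}(a), any signs $s_\lambda$ define an embedding of $K$ into the formal Laurent series in $1/\alpha$, by
\[
\nu_\lambda\mapsto s_\lambda\frac\alpha2\Bigl(1-\frac{4\lambda}{\alpha^2}\Bigr)^{1/2}.
\]
Let $\deg$ be the resulting degree in $\alpha$. Elements of $\Gamma_h$ have degree at most $1$, with equality exactly when $-l+\sum_\lambda s_\lambda m_\lambda\ne0$. Take $s_{\lambda_h}=1$ for every $h$, so that $\deg\mu_h=-1$.

By Assumption~\ref{A}, a negative eigenvalue at $O_h$ other than $\lambda_h$ occurs at no other point of the itinerary. The signs of these \emph{spare} eigenvalues can therefore be chosen separately for each $h$. First choose the signs of all positive eigenvalues, and of the spare eigenvalues at $O_j$, so that $\deg\kappa=1$.

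Next, order the monomials lexicographically, comparing later blocks first. Within a block, compare first the integer $-\sum_{\lambda>0}s_\lambda m_\lambda$, and then the powers of the variables one at a time. This total order is compatible with multiplication. The leading monomial of $P_i$, meaning the largest one, is $\xi$.

Let $i<h\le j$. Then $P_h$ involves only blocks $1,\dots,h-1$, and each of its monomials has degree $l\ge1$ in $r_{h-1}$. Since $P_h$ is self-conjugate, its leading monomial has $\sum_{\lambda>0}s_\lambda m_\lambda\le0$ in block $h-1$. Choose the spare signs at $O_{h-1}$ so that $s_\lambda m_\lambda\le0$ for this monomial. Its exponent in $\Gamma_{h-1}$ then has degree $1$.

\emph{Comparison of degrees.} The leading term of a quotient is the quotient of the leading terms. The elements of $\mathbb F$ with leading monomial at most $1$, together with $0$, form a ring. On this ring let $[\,\cdot\,]$ be the homomorphism to $\mathbb C$ that gives the leading coefficient when the leading monomial is $1$, and $0$ otherwise.

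Let $Q'\in\mathbb F$ be nonzero. For each variable $\chi$, the formal logarithmic derivative $\chi(\partial Q'/\partial\chi)/Q'$ lies in this ring. Its bracket is the power of $\chi$ in the leading monomial of $Q'$. By the chain rule, \eqref{dt} and induction on $h$, the numbers $\theta_h=[\partial t_h]$ are defined and lie in $K$, and
\begin{equation}\label{br}
[\partial Q'/Q']=m+\sum_{i\le h<j}\kappa_h\theta_h .
\end{equation}
Here $m\in\mathbb Z$ is the power of $\xi$ in the leading monomial of $Q'$, and $\kappa_h\in\Gamma_h$ is its exponent in block $h$.

Taking $Q'=P_i$ gives $\theta_i=-1/\mu_i$, which has degree $1$. Now take $Q'=P_h$ for $h=i+1,\dots,j$ in turn. The term $\kappa_{h-1}\theta_{h-1}$ has strictly larger degree than the others in \eqref{br}, so $\deg\theta_h=\deg\theta_{h-1}+2$. Thus $\deg\theta_h=2(h-i)+1$.

The bracket of the left side of \eqref{rel} therefore has degree $2(j-i)+2$. By \eqref{br}, the bracket of the right side has degree at most $2(j-i)$. This is a contradiction. \hfill\IEEEQED

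\section{Proof of Proposition~\ref{rep}}\label{AppR}

We pass to subsequences freely and discard events of vanishing probability. For each choice of the first $j-1$ signs, we construct an event determined by the past at the entrance to the box of $O_j$. On this event we assign a random value $\chi^\eps$ to each variable $\chi$ of blocks $1,\dots,j-1$. We write $Q^\eps$ for the resulting value of a polynomial $Q$. The values of the $z_{h,\lambda}$ with $\lambda>0$ have modulus one, and the other values are real. So self-conjugate polynomials take real values. The induction hypothesis has two parts.
\begin{enumerate}
\item[(a)] The entrance point is $G_j^\eps+O_P(\sqrt\eps)$.
\item[(b)] The joint law of the $\eps^{-\val\chi}\chi^\eps$, restricted to the event, converges weakly. The limit is the image under $(\hat\chi)_\chi$ of an absolutely continuous measure on $\Omega_{j-1}$, for suitable constants in \eqref{hat}.
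\end{enumerate}
Part (b) implies $Q^\eps=O_P(\eps^{\val Q})$ for every Laurent polynomial $Q$. For $j=1$ the hypothesis follows from Gronwall's inequality on a fixed time interval.

The entrance point tends to $q_j$, so we restart the clock and apply Lemma~\ref{exit}. Let $\xi_{j,\lambda}^\eps$ be the unstable coordinates of $Y_0-G_j^\eps+\sqrt\eps N^\eps$. The vector $\eps^{-1/2}(Y_0-G_j^\eps)$ is tight and determined by the past, while $N$ is independent of the past and has a density. So in a subsequential limit, the $\eps^{-1/2}\xi_{j,\lambda}^\eps$ have a conditional density given the earlier variables. The joint limit law of all the rescaled $\xi$'s is therefore absolutely continuous.

By Lemma~\ref{indep} for $j-1$, each $\eps^{-\val u_{j,\lambda}}u_{j,\lambda}^\eps$ converges in law to a limit that is almost surely nonzero. By \eqref{voc}, the unstable coordinates of $Y_S$ are exactly $e^{\mu_\lambda^+S}u_{j,\lambda}^\eps$, and their largest modulus is one. Hence
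\[
S=\min_{\lambda<0}\frac{-\ln|u_{j,\lambda}^\eps|}{\mu_\lambda^+}=\tau_jL+O_P(1),
\]
and the minimum is attained at $\lambda_j$ with probability tending to one.

Split the event according to the sign of $u^\eps_{j,\lambda_j}$. On each part $U_j^\eps=e^{-\mu_jS}$. Since $\{\hat P_j=0\}$ is a null set, $S-\tau_jL$ converges in law to $t_j$, jointly with the other variables. Put $r_j^\eps=e^{-\alpha S/2}$ and $z_{j,\lambda}^\eps=e^{\nu_\lambda S}$. Along a subsequence, the phases $e^{\nu_\lambda\tau_jL}$ with $\lambda>0$ converge to constants $c_{j,\lambda}$. This proves (b) for blocks $1,\dots,j$.

With these values $g_j^\eps=e^{SA_j}$. The unstable parts of $Y_S$ and $(y_j^+)^\eps$ are equal. By (a) and Lemma~\ref{exit}(c), their stable parts differ by $O_P(\sqrt\eps)$. After the fixed transit time, the process is at $F_j(Y_S)+O_P(\sqrt\eps)$. By the choice of the Taylor degree, this equals $G_{j+1}^\eps+O_P(\sqrt\eps)$, which is (a) for $j+1$.

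If instead the orbit of $p_j$ tends to a minimum, then $Y$ comes within distance $e$ of it in a bounded time, with probability tending to one. \hfill\IEEEQED

\section{Proof of Proposition~\ref{budget}}\label{AppB}

Fix an itinerary with $n\ge1$. The function $\val$ extends to a valuation on the rational functions in all its variables. Let $\cO$ be the ring of elements with $\val\ge0$ in the completion of this field. For a variable $\chi$ put $D_\chi=\chi\,\partial/\partial\chi$. This formal derivation never lowers the valuation of a Laurent polynomial.

For $y=y_j^\pm$, let $M_j^\pm\subset\cO^{2d}$ be the $\cO$-module generated by
\[
y,\qquad A_jy,\qquad\text{all the }D_\chi y,\qquad\text{all vectors with }\val\ge1/2 .
\]
It records the directions and scales over which the state is spread. Put $\delta=\mu(\gamma_3)/(2\mu(\gamma_1))$. For a submodule $M\subset\cO^{2d}$ define
\begin{equation}\label{Delta}
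\Delta(M)=\inf\bigl\{(d-m)\delta+\val\omega^m(w_1,\dots,w_{2m}):\ 0\le m\le d,\ w_i\in M\bigr\}.
\end{equation}
Here $\omega^m$ is the exterior power and $\omega^0=1$. Then $0\le\Delta\le d\delta$, and enlarging $M$ cannot increase $\Delta$. Put $\Delta_j=\Delta(M_j^-)$ and $\Delta_{n+1}=0$. We shall prove that
\begin{equation}\label{drop}
\Delta_j-\Delta_{j+1}\ge\bigl(\mu(\gamma_3)-(d-1)\alpha\bigr)\tau_j .
\end{equation}
Fix $j$ and omit it from the notation, so that $\mu=\mu_j$ and $\tau=\tau_j$.

\emph{Step 1: the passage.} Let $Z$ be the $E_{\lambda_j}^+$ component of $y^+$ minus its $E_{\lambda_j}^-$ component. Checking on each eigenspace with \eqref{g} gives
\[
y^+=Z+D_ry^+,\qquad Ay^+=\mu Z-\frac\alpha2D_ry^++\sum_{\lambda\ne\lambda_j}\nu_\lambda D_{z_\lambda}y^+ .
\]
So $Z\in M^+$, and the generator $y^+$ of $M^+$ is redundant.

We claim that $gM^-\subset M^+$. We have $gy^-=y^+$ and $gAy^-=Ay^+$. The vector $y^-$ does not involve $r$ or the $z_\lambda$. For every other variable $\chi$,
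\[
gD_\chi y^-=D_\chi y^++\frac{D_\chi U}{U}Z,\qquad \frac{D_\chi U}U\in\cO .
\]
Finally, consider a vector with $\val\ge1/2$. The map $g$ does not lower the valuation of its stable part. Its unstable part is an $\cO$-combination of the vectors $\xi_\lambda e_\lambda=D_{\xi_\lambda}y^-$, which have already been treated. This proves the claim.

By \eqref{g} and the pairing of the eigenspaces,
\begin{equation}\label{area}
\omega(gw,gw')=r^2\omega(w,w'),\qquad \val r^2=\alpha\tau .
\end{equation}
The $E_{\lambda_j}^-$ components of $Z$ and of every $w\in gM^-$ lie in $r^2U\cO^{2d}$. Their $E_{\lambda_j}^+$ components lie in $\cO^{2d}$, because $Z,w\in M^+$. Since $\val U=\mu\tau$, it follows that
\begin{equation}\label{thin}
\val\omega(Z,w)\ge\rho:=(\alpha+\mu)\tau\qquad\text{for all }w\in gM^- .
\end{equation}

\emph{Step 2: the transit supplies a partner for $Z$.} We find $R\in\cO^{2d}$ such that
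\begin{equation}\label{partner}
\omega(Z,R)=1,\qquad\Delta(M')\ge\Delta_{j+1},\qquad\text{where }M'=M^++\cO R .
\end{equation}
If $j=n$, take a suitable $\cO$-multiple of a basis vector of $E_{\lambda_j}^-$.

If $j<n$, let $B$ be the full Taylor series of the Jacobi matrix $DF_j$ at $p_j$, evaluated at $y^+$. It converges in the completion. It is invertible over $\cO$, since it differs from $DF_j(p_j)$ by terms of positive valuation. By \eqref{conf} and Lemma~\ref{chart}(c), $B$ multiplies $\omega$ by a nonzero complex constant.

The chain rule and the identity $DF_j(y)A_jy=A_{j+1}F_j(y)$ show that, up to vectors with $\val\ge1/2$,
\[
BD_\chi y^+\equiv D_\chi y_{j+1}^-,\qquad BA_jy^+\equiv A_{j+1}y_{j+1}^- .
\]
Hence $BM^+\subset M_{j+1}^-$. Put $R=B^{-1}y_{j+1}^-$. Then $BM'\subset M_{j+1}^-$, and so $\Delta(M')=\Delta(BM')\ge\Delta_{j+1}$.

Up to terms of positive valuation, $Z$ equals $p_j=A_jp_j/\mu$. So, up to such terms, $BZ$ equals $A_{j+1}q_{j+1}/\mu$ and $BR$ equals $q_{j+1}$. By \eqref{land}, $\omega(Z,R)$ is a unit of $\cO$. Dividing $R$ by it gives \eqref{partner}.

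\emph{Step 3: counting symplectic planes.} Let $w_1,\dots,w_{2m}\in gM^-$. Write $w_i=w_i'+a_iZ+b_iR$, where
\[
a_i=\omega(w_i,R)\in\cO,\qquad b_i=\omega(Z,w_i).
\]
Then $w_i'\in M'$ is $\omega$-orthogonal to $Z$ and $R$, and $\val b_i\ge\rho$ by \eqref{thin}. Expand $\omega^m(w_1,\dots,w_{2m})$ multilinearly. A term that contains only one of $Z$ and $R$ vanishes by orthogonality. So does a term that repeats one of them. What remains is
\[
\omega^m(w_1',\dots,w_{2m}')+\sum_{i\ne l}\pm a_ib_l\,\omega^m\bigl(Z,R,(w_h')_{h\ne i,l}\bigr).
\]
Each term of the sum has valuation at least $\rho+\Delta(M')-(d-m)\delta$.

If $m=d$, the first term is zero, because the $w_i'$ lie in a space of dimension $2d-2$. If $m<d$, the first term is a nonzero constant times $\omega^{m+1}(Z,R,w_1',\dots,w_{2m}')$. Its valuation is then at least $\Delta(M')-(d-m-1)\delta$. Therefore
\[
(d-m)\delta+\val\omega^m(w_1,\dots,w_{2m})\ge\Delta_{j+1}+
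\begin{cases}\min\{\delta,\rho\},&m<d,\\ \rho,&m=d.\end{cases}
\]
By \eqref{area}, replacing each $w_i$ by $g^{-1}w_i$ lowers the left side by $m\alpha\tau$. Taking the infimum in \eqref{Delta} gives
\[
\Delta_j-\Delta_{j+1}\ge\min\bigl\{\min\{\delta,\rho\}-(d-1)\alpha\tau,\ \rho-d\alpha\tau\bigr\}.
\]
We have $\delta\ge\mu(\gamma_3)\tau$ by \eqref{tau}, and $\rho\ge(\alpha+\mu(\gamma_3))\tau$. This proves \eqref{drop}.

\emph{Step 4: summation.} By \eqref{land}, $\val\omega(A_1y_1^-,y_1^-)=0$. Taking $m=1$ in \eqref{Delta} gives $\Delta_1\le(d-1)\delta$. Summing \eqref{drop} over $j$ yields
\[
\mu(\gamma_3)(1-\vartheta)\sum_{j=1}^n\tau_j\le(d-1)\frac{\mu(\gamma_3)}{2\mu(\gamma_1)},
\]
which is the proposition. \hfill\IEEEQED

\end{document}
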